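\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\low}{\omega_{\mathrm{low}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How Rare Can an SAE Latent Be?\\
Transport Inference at Any Dictionary Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sparse autoencoders (SAEs) can be compared through an energy-weighted
entropic transport plan. Suvorikova, Latypov, Trukhan and Dorn proved central
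limit theorems for its costs and fractions when the dictionaries stay fixed
and the number $N$ of documents grows. We prove finite-sample expansions whose
constants depend on neither the dictionary widths nor the smallest energy, and
which also cover causal costs. The error is governed by a rarity level $K$:
the factor by which a latent's energy in one document can exceed its mean,
apart from a negligible share of the total. At any width, plug-in intervals
are valid for $K=o(\sqrt N)$. A corrected estimator with the same asymptotic
variance gives valid intervals for $K=o(N/\log N)$. Both thresholds are sharp.
The plug-in limit can fail when $K$ has order $\sqrt N$, and no estimator
attains the rate $N^{-1/2}$ uniformly once $K$ is a large multiple of
$N/\log N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A sparse autoencoder represents the activations of a language model by a
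dictionary of latents. Suvorikova, Latypov, Trukhan and Dorn \cite{SLTD}
compare two dictionaries by transporting the activation energy of one onto the
other. The cost of the plan measures their disagreement, and its fractions
show where the mass of a latent goes. The main statistical results of that
paper \cite[Theorems~1 and~2]{SLTD} are central limit theorems (CLTs) for the
plug-in estimates of these quantities from $N$ documents.

Those theorems hold the dictionaries and the document distribution fixed, so
in the limit every latent is observed in a positive proportion of the sample.
In applications the width can exceed $N$: the experiments of \cite{SLTD} use up
to 6144 latents with 768 documents per topic. The same paper shows that rare
documents can ruin coverage, and it leaves inference for causal costs open. We
ask how wide the dictionaries, and how rare their latents, may be before
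inference at the rate $N^{-1/2}$ breaks down.

Width needs no restriction, and rarity has two sharp thresholds. For latents
whose nonzero document energies have comparable sizes, they read as follows.
Plug-in intervals are valid if each latent is active in many more than
$\sqrt N$ of the documents. After a correction, many more than $\log N$
documents suffice. Latents of total weight $o(N^{-1/2})$ may violate these
requirements arbitrarily.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{An expansion free of width and minimum energy.}
We bound the remainder of the plug-in estimate and the error of the whole plan
with constants that depend only on the regularization. Decoder, activation and
causal costs are treated together (Theorem~\ref{thm:plugin}).
\item \textbf{Inference with rare latents.}
We construct a corrected estimator whose remainder is negligible up to rarity
level $o(N/\log N)$ (Theorem~\ref{thm:corrected}). It yields joint confidence
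intervals for costs and fractions, including fractions of a single latent with
vanishing weight (Theorem~\ref{thm:clt}).
\item \textbf{Matching lower bounds.}
One explicit family shows that $\sqrt N$ is the threshold for the plug-in
estimator and $N/\log N$ the threshold for all estimators, for the cost and
for a fraction alike (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Related Work}

\paragraph{Limit theorems for entropic transport.}
The CLTs of \cite{SLTD} build on the sensitivity analysis of Klatt, Tameling
and Munk \cite{KTM}, which was extended to countable spaces in \cite{HKM}. For a
known bounded cost and samples drawn from the marginals, Rigollet and Stromme
\cite{RS} obtain dimension-free rates and Gonz\'alez-Sanz and Hundrieser
\cite{GH} obtain CLTs. Limit laws for unregularized transport with an estimated
cost appear in \cite{HMWM}. Our linearization of the scaling equations is the
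standard one; see \cite{CL}, and \cite{DLP} for a fixed-point argument in the
maximum norm. \emph{Here the cost and both marginals come from the same
documents, and the cost matrix need not be consistently estimable in the
maximum norm.}

\paragraph{Bias correction for smooth functionals.}
The last step of our estimator is the blockwise Taylor estimator of
Koltchinskii and Li \cite{KL}. Related corrections use U-statistics
\cite{ZLZ,CK}. In particular, Chang and Kuchibhotla \cite{CK} use cross-fitting
and expansions of order $\log N$, and reach effective dimension
$o(N/\log^2N)$ for analytic functionals. These results measure the noise and
the pilot error in a norm in which the derivatives are bounded. The natural
such norm here is the maximal relative error, in which even one coordinate can
have variance $K$ or infinite variance. \emph{We instead bound the individual
Taylor coefficients by the energy weights, and use a clipped pilot that
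requires no union bound over latents.} The pilot is a scale estimator of
Huber's type \cite{Huber}.

\paragraph{Functionals on large alphabets.}
Our minimax bound uses priors with matching moments, a method developed in
\cite{LNS,CaiLow} and applied to discrete distributions in \cite{JVHW,WY}.
\emph{We embed such a problem in a pair of dictionaries whose entropic plan is
explicit.}

\section{Transport Comparisons and Rare Latents}\label{sec:setup}

Fix $\eps>0$. Throughout, $C$ denotes a constant that depends only on $\eps$
and may change between occurrences. All probabilities are conditional on the
trained SAEs.

\subsection{Document Moments and the Plan}

Let $A,B$ be the finite sets of latents of two SAEs. We write $j\in A$,
$k\in B$ and $\ell\in A\sqcup B$. At each position of a document $X$, latent
$\ell$ has an activation $h_\ell$ and a vector $\Phi_\ell$ in a Hilbert space.
The geometries of \cite{SLTD} take $\Phi_\ell$ to be the decoder direction,
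the activation $h_\ell$, or the exact or linearized change in the model output
when the latent is ablated. With $\avg$ denoting the average over positions, put
\[
U_\ell=\avg h_\ell^2,\qquad R_\ell=\avg\|\Phi_\ell\|^2,\qquad
W_{jk}=\avg\langle\Phi_j,\Phi_k\rangle .
\]
Then $Y=(U,R,W)$ lies in the convex cone $\cC_1$, where
\[
\cC_\gamma=\{(u,r,w):u_\ell,r_\ell\ge0,\ |w_{jk}|\le\gamma\sqrt{r_jr_k}\}.
\]

Given $(u,r,w)$ with $u,r\ge0$, first delete every latent with
$u_\ell r_\ell=0$. On the survivors, write $u(S)=\sum_{\ell\in S}u_\ell$ and set
\[
a_j=\frac{u_j}{u(A)},\qquad b_k=\frac{u_k}{u(B)},\qquad
s_{jk}=\frac{w_{jk}}{\sqrt{r_jr_k}},\qquad c_{jk}=2-2s_{jk}.
\]
The entropic plan is
$P=\argmin_{Q}\{\langle c,Q\rangle+\eps\KL(Q\|a\otimes b)\}$, the minimum being
over couplings of $a$ and $b$. It is the unique coupling of Gibbs form
$P_{jk}=a_jb_k\exp(f_j+f_k-c_{jk}/\eps)$ \cite{PC}. We extend it by zero to
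deleted latents, and set $P=0$ if one side has no survivor.

\begin{definition}[Readouts]
For a nonempty set $I\subseteq A$ and fixed arrays $g,g'$ with entries in
$[-1,1]$, the associated readout is
\[
T(u,r,w)=\frac1{a(I)}\sum_{j\in I,\,k\in B}P_{jk}\,(g_{jk}+g'_{jk}c_{jk}).
\]
We set $T=0$ if $I$ or $B$ has no survivor.
\end{definition}

The choice $g_{jk}=\1\{k\in J\}$, $g'=0$ gives the fraction
$P(I\times J)/a(I)$. The choice $I=A$, $g=0$, $g'=1$ gives the dictionary cost
$\langle c,P\rangle$. Mean costs of single latents and cost contributions of
groups are also readouts. Derivatives of $T$ are always taken in the
coordinates of surviving latents, and are zero if $I$ or $B$ has no survivor.

\subsection{Measuring Rarity}

\begin{assumption}[Sampling]\label{ass:sampling}
The documents $X_1,\dots,X_N$ are i.i.d., $\vt=(u,r,w)=\E Y$ is finite, and
all $u_\ell,r_\ell$ are positive.
\end{assumption}

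The target is $\theta=T(\vt)$. The relevance of each latent to this target is
recorded by the weights
\[
\omega_j=\frac{a_j}2+\frac{a_j\1\{j\in I\}}{2a(I)},\qquad \omega_k=b_k .
\]
They sum to one on each side, and equal the energy weights when $I=A$.

\begin{definition}[Envelope and excess energy]
Put $Z_\ell=\max\{U_\ell/u_\ell,R_\ell/r_\ell\}$. The envelope, and the excess
energy at rarity level $K\ge1$, are
\[
G=\sum_\ell\omega_\ell Z_\ell,\qquad
\tau(K)=\sum_\ell\omega_\ell\,\E(Z_\ell-K)_+ .
\]
\end{definition}

Consider activation costs. If a latent is active with probability $p$ and its
nonzero document energies differ by at most a factor $M$, then
$Z_\ell\le M/p$. It therefore contributes nothing to $\tau(K)$ for $K\ge M/p$.
An arbitrary latent contributes at most its weight. For $I=A$, the envelope is
the sum over the two SAEs of the document's total energy divided by its mean.
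It can stay bounded however rare the individual latents are.

The influence function is $\psi=DT(\vt)[Y]$, and we write $\sigma^2=\E\psi^2$.
Since $T$ is invariant under scaling, $\E\psi=0$, so $\psi$ agrees with the
influence function of \cite{SLTD} in their setting. Appendix~\ref{app:map}
shows that $|\psi|\le CG$.

\section{Statistical Inference at Any Width}\label{sec:inference}

We first bound the distance of two estimators from their common linear
approximation, and then derive confidence intervals. The proofs are in
Appendix~\ref{app:inference}. We write $\PP_N$ for the sample average and
$\|\cdot\|_2$ for the $L^2$ norm over documents.

\subsection{The Plug-in Estimator}

Let $\hat\vt=\PP_NY$, let $\hat P$ be its plan, and let
$\hat\theta=T(\hat\vt)$.

\begin{theorem}[Plug-in expansion]\label{thm:plugin}
Under Assumption~\ref{ass:sampling}, for all $N\ge1$ and $K\ge1$,
\[
\E\,|\hat\theta-\theta-\PP_N\psi|\le C\Big\{\tau(K)+\frac KN\Big\}.
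\]
With $\tau$ computed for $I=A$, also
$\E\sum_{j,k}|\hat P_{jk}-P_{jk}|\le C\{\tau(K)+\sqrt{K/N}\}$.
\end{theorem}

Samples in which some latents never fire are included. For comparison, the
plan bound of \cite[Theorem~6]{SLTD} has order $N^{-1/4}\sqrt{\log N}$ and
depends on the widths and the smallest energy. Its dependence on $\eps$ is
better than ours.

\subsection{A Corrected Estimator}

The term $K/N$ reflects a bias, which we now remove. Choose $K\ge1$ and an
integer $L\ge1$. Divide the documents into three folds whose sizes differ by at
most one, with averages $\PP^{(1)},\PP^{(2)},\PP^{(3)}$.

\begin{enumerate}
\item \emph{Clip each latent at its own scale.}
Let $u^0_\ell$ be the largest solution $v\ge0$ of
\[
v=\PP^{(1)}\min\{U_\ell,2Kv\},
\]
and put $U'_\ell=\min\{U_\ell,2Ku^0_\ell\}$. Define $r^0_\ell$ and $R'_\ell$
from $R_\ell$ in the same way. Let $W'_{jk}$ be $W_{jk}$ clipped to
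$\pm(R'_jR'_k)^{1/2}$, and let $Y'=(U',R',W')$.
\item \emph{Complete the pilot.}
Let $w^0_{jk}$ be $\PP^{(2)}W'_{jk}$ clipped to $\pm(r^0_jr^0_k)^{1/2}$, and
let $\vt^0=(u^0,r^0,w^0)$.
\item \emph{Expand around the pilot.}
For each $n\le L$, cut the third fold into $n$ blocks of equal size, leaving
out fewer than $n$ documents. With $\bar Y'_{n,1},\dots,\bar Y'_{n,n}$ the
block averages of $Y'$, form
\begin{equation}\label{eq:estimator}
T(\vt^0)+\sum_{n=1}^L\frac1{n!}\,D^nT(\vt^0)
[\bar Y'_{n,1}-\vt^0,\dots,\bar Y'_{n,n}-\vt^0].
\end{equation}
\end{enumerate}
The estimator $\tilde\theta$ is the average of \eqref{eq:estimator} over the
three cyclic orders of the folds, weighted by the size of the fold used last.

\begin{theorem}[Corrected expansion]\label{thm:corrected}
There is a constant $C$, depending only on $\eps$, such that under
Assumption~\ref{ass:sampling}, whenever $N\ge CKL$,
\[
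\E\min\{1,|\tilde\theta-\theta-\PP_N\psi|\}
\le C\bigg\{\tau(K)+\Big(\frac{CKL}N\Big)^{L/2}
+\frac{\sqrt K\,\|G\|_2}N\bigg\}.
\]
\end{theorem}

For $L=\lceil\log N\rceil$, the middle term is at most $1/N$ as long as $K$ is
below a small multiple of $N/\log N$. With this choice and given the pilot
plans, the correction takes polynomially many arithmetic operations. Indeed,
polarization reduces each term of \eqref{eq:estimator} to at most $2^L\le2N$
directional derivatives, and these are found by solving
Equation~\eqref{eq:fixed} below order by order.

\subsection{Joint Confidence Intervals}

Now let the SAEs, their widths, the document distribution and the readout all
depend on $N$.

\begin{assumption}[Envelope tails and rarity]\label{ass:array}
As $N\to\infty$:
\begin{itemize}
\item[(i)] $\sigma>0$, $\sigma^2=o(N)$, and
$\lim_{M\to\infty}\limsup_N\sigma^{-2}\E[G^2\1\{G>M\sigma^2\}]=0$;
\item[(ii)] $K=o(N/\log N)$ and $\tau(K)=o(\sigma/\sqrt N)$.
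\end{itemize}
\end{assumption}

Part (i) holds if $G^2$ is uniformly integrable and $\sigma$ is bounded away
from zero. It also allows $G=O(K)$ with $\sigma^2\asymp K$, which is the natural
scaling when $I$ is one rare latent. Since $\tau$ is nonincreasing, part (ii)
survives any increase of $K$ within $o(N/\log N)$. An upper bound on the rarity
level is thus enough to tune the estimator.

Consider a fixed number of readouts evaluated on the same documents. They may
involve different SAE pairs and geometries. Stack their targets, estimates and
influence functions into vectors, and put
\[
\hat\psi=DT(\hat\vt)[Y],\qquad \Sigma=\E\psi\psi^\top,\qquad
\hat\Sigma=\PP_N\hat\psi\hat\psi^\top .
\]
Up to the factor $N/(N-1)$, this is the covariance estimator of \cite{SLTD}.

\begin{theorem}[Joint CLT at any width]\label{thm:clt}
Suppose that each readout satisfies Assumptions~\ref{ass:sampling}
and~\ref{ass:array}, and take $L=\lceil\log N\rceil$. Then
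$\hat\Sigma_{pp'}-\Sigma_{pp'}=o_p(\sigma_p\sigma_{p'})$ for all readouts
$p,p'$. For any deterministic $v=v_N\ne0$ with
$\sum_pv_p^2\sigma_p^2=O(v^\top\Sigma v)$,
\[
\frac{\sqrt N\,v^\top(\tilde\theta-\theta)}{(v^\top\hat\Sigma v)^{1/2}}
\Rightarrow\mathcal N(0,1).
\]
If moreover $K=o(\sigma\sqrt N)$ for each readout, in particular if
$K=o(\sqrt N)$, the same holds with $\hat\theta$ in place of $\tilde\theta$.
\end{theorem}

Normal and Bonferroni intervals are therefore asymptotically valid. For a fixed
distribution with $\E\|Y\|^2<\infty$ we have $\tau(K)=o(1/K)$, so some
$K=o(\sqrt N)$ gives $\tau(K)=o(N^{-1/2})$. Theorems~\ref{thm:plugin}
and~\ref{thm:clt} thus recover the expansions, limits and intervals of
\cite[Theorems~1 and~2]{SLTD}.

\section{Sharpness of the Two Thresholds}\label{sec:lower}

Let $m\ge3$, and let documents have one position and a type in
$\{+,-,1,\dots,m\}$. The first dictionary has two latents and the second has
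$2m$:
\[
h_\pm=\1\{X=\pm\},\qquad h_{k,\pm}=\1\{X=\pm\}+\sqrt{m/2}\;\1\{X=k\}.
\]
Each latent of the second dictionary combines a common feature with a rare one.
For $x\in[1,2]^m$ with mean $\bar x$, put $p_0=1/(1+\bar x)$ and define the
distribution $\mathcal D_x$ by
\[
\Pr(X=+)=\Pr(X=-)=p_0/2,\qquad \Pr(X=k)=p_0x_k/m .
\]
We use activation costs. The target $\theta$ is either the dictionary cost or
the fraction sent from $I=\{+\}$ to $J=\{(k,+):k\le m\}$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For both targets and every $x$, we have $G\le7$, $\tau(2m)=0$ and
$1/C\le\sigma\le C$. Moreover:
\begin{itemize}
\item[(a)] There is a constant $\beta\ne0$ such that, if $x=(1,\dots,1)$,
$m\to\infty$ and $m=o(N/\log N)$, then
\[
\hat\theta-\theta=\PP_N\psi+(\beta+o_p(1))\frac mN+o_p(N^{-1/2}).
\]
\item[(b)] For every $\gamma>0$ there is $C_\gamma$, depending only on $\gamma$
and $\eps$, such that if $C_\gamma N/\log N\le m\le N$, then
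\[
\liminf_{N\to\infty}\ \inf_{\check\theta}\ \sup_{x\in[1,2]^m}
\Pr\nolimits_{x}\big(|\check\theta-\theta|>N^{-\gamma}\big)\ge\frac12 .
\]
The infimum is over all estimators based on $N$ documents.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In part (a) with
$\sqrt N\ll m\ll N/\log N$, the coverage of the plug-in interval tends to zero.
The interval of the same length centered at $\tilde\theta$, with $K=2m$, has
its nominal limiting coverage.

\section{Discussion}

For a fixed regularization, the sample size needed to compare two dictionaries
can be stated without reference to their widths. It is enough to know how much
energy arrives in rare large bursts, and to control the envelope. Between the
thresholds $\sqrt N$ and $N/\log N$, the usual standard errors remain correct
and only the center of the interval needs to change.

The results have three limitations. The constants in our proofs grow
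exponentially in $1/\eps$, so the bounds are not numerical certificates at the
regularizations used in practice, and we have run no experiments. Sharpness
refers to the class described by $G$ and $\tau$: in our example many latents
fire together, and decoder costs or codes with a bounded number of active
latents may admit weaker conditions. Finally, we treat a fixed number of
readouts and do not extend the full-plan bootstrap of \cite{SLTD}.

\appendix

\section{Expansions of a Readout (Section~\ref{sec:setup})}\label{app:map}

Let $\vt\in\cC_2$ be any point with positive $u$ and $r$. We index its
coordinates by $i$ and give each a scale $\lambda_i$ and a weight $\nu_i$:
\[
(\lambda_i,\nu_i)=(u_\ell,\omega_\ell),\quad(r_\ell,\omega_\ell),\quad
(\sqrt{r_jr_k},\omega_j\omega_k)
\]
for the coordinates $u_\ell$, $r_\ell$, $w_{jk}$, respectively. The first two
are \emph{attached} to $\ell$, and the third to $j$ and $k$. Note that
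$\sum_i\nu_i=5$. Other points are written $\vt+\lambda z$, with coordinatewise
multiplication. We put $|z|_1=\sum_i\nu_i|z_i|$ and $|z|_\infty=\max_i|z_i|$,
and let $z_{[\ell]}$ be the larger of $|z_i|$ over the two coordinates
$u_\ell,r_\ell$. On $\cC_2$ we have $c\in[-2,6]$ and $|T|\le7$.

\subsection{Weighted Bounds on the Taylor Coefficients}

\begin{lemma}\label{lem:series}
There is $C_0\ge2$, depending only on $\eps$, such that for
$|z|_\infty\le1/C_0$,
\[
F(z):=T(\vt+\lambda z)=T(\vt)+\sum_{n\ge1}F_n[z,\dots,z],
\]
where the symmetric $n$-linear forms $F_n$ have coefficients satisfying
\begin{equation}\label{eq:coeff}
\sum_{i_2,\dots,i_n}|F_n(i,i_2,\dots,i_n)|\le C_0^n\nu_i
\qquad\text{for every }i.
\end{equation}
\end{lemma}

\begin{proof}
We solve the scaling equations in the Banach algebra of real power series
$f=\sum_\beta f_\beta z^\beta$ with norm
$\|f\|=\sum_\beta|f_\beta|\rho^{|\beta|}$. The radius $\rho\le1/8$ is chosen
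below, and until then no constant depends on it. For arrays of algebra elements
indexed by coordinates, latents or cells, $|\cdot|_\infty$ is the largest norm
of an entry. The sum of the norms with weights $\nu_i$, $\omega_\ell$ or
$\omega_j\omega_k$ is $|\cdot|_1$. We use repeatedly that $a_j\le2\omega_j$.

\emph{The linear part.}
Put $p_{jk}=P_{jk}/(a_jb_k)$ and $\delta=\exp(-16/\eps)$. The Gibbs form gives
$\delta p_{jk'}p_{j'k}\le p_{jk}p_{j'k'}\le\delta^{-1}p_{jk'}p_{j'k}$.
Averaging against $a_{j'}b_{k'}$ yields $\delta\le p_{jk}\le1/\delta$. The
operators
\[
(\mathsf Sf)_{jk}=f_j+f_k,\qquad
(\mathsf Mt)_j=\sum_kb_kp_{jk}t_{jk},\qquad
(\mathsf Mt)_k=\sum_ja_jp_{jk}t_{jk}
\]
are therefore bounded by $C$ in both norms. Also
$\mathsf{MS}=\mathrm{Id}+\mathsf Q$, where $(\mathsf Qf)_j=\sum_kb_kp_{jk}f_k$
and $(\mathsf Qf)_k=\sum_ja_jp_{jk}f_j$.

For an array $v$ on the latents, let $\bar v_A$ and $\bar v_B$ be its means
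under $a$ and $b$. Subtracting them on the respective sides gives the centered
array $v^\circ$. Call $v$ balanced if $\bar v_A=\bar v_B$; every $\mathsf Mt$
is balanced. The operator $\mathsf Q$ preserves centered arrays. On these we
may replace $p$ by $p-\delta$, so $\mathsf Q$ contracts $|\cdot|_\infty$ by the
factor $1-\delta$. Moreover $|\mathsf Qv^\circ|_\infty\le C|v|_1$. Hence
\[
\Lambda v=\tfrac12\bar v_A+\sum_{n\ge0}(-\mathsf Q)^nv^\circ
\]
satisfies $|\Lambda v-v|_\infty\le C|v|_1$, and $\Lambda$ is bounded by $C$ in
both norms. For balanced $v$ we have $\mathsf{MS}\Lambda v=v$.

\emph{The perturbed data.}
Let $\zeta$ be an array of algebra elements indexed by coordinates, with
$|\zeta|_\infty\le2\rho$. Define
\[
x_j=\frac{1+\zeta_{u_j}}{1+\sum_{j'}a_{j'}\zeta_{u_{j'}}}-1,\qquad
y_{jk}=\frac2\eps\bigg(\frac{s_{jk}+\zeta_{w_{jk}}}
{(1+\zeta_{r_j})^{1/2}(1+\zeta_{r_k})^{1/2}}-s_{jk}\bigg),
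\]
and define $x_k$ like $x_j$. Geometric and binomial series show that
$|x|_\infty+|y|_\infty\le C\rho$ and that $x,y$ are $C$-Lipschitz functions of
$\zeta$ for the norms $|\cdot|_1$. The array $x$ is centered.

\emph{The fixed point.}
With $\mathsf N(t)=\exp(t)-1-t$ taken entrywise, consider
\begin{equation}\label{eq:fixed}
t=y+\mathsf S\Lambda\big(x-\mathsf My-\mathsf{MN}(t)\big).
\end{equation}
On a ball $|t|_\infty\le\rho_1\le1$, the map $\mathsf N$ is
$2\rho_1$-Lipschitz in each entry. Choose $\rho_1$ so that
$\mathsf S\Lambda\mathsf{MN}$ is $\frac12$-Lipschitz there in both norms. Then
choose $\rho$ so that $|x|_\infty\le1/2$ and
$|y+\mathsf S\Lambda(x-\mathsf My)|_\infty\le\rho_1/2$. Both choices depend
only on $\eps$. Contraction in $|\cdot|_\infty$ gives a unique solution in the
ball. Contraction in $|\cdot|_1$ gives
$|t(\zeta)-t(\zeta')|_1\le C|\zeta-\zeta'|_1$.

Applying $\mathsf M$ to \eqref{eq:fixed} yields $\mathsf M\exp(t)=1+x$. Thus,
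evaluated at a real $z$ with $|z|_\infty\le\rho$, the table
$P_{jk}\exp(t_{jk})$ has marginals $a(1+x)$ and $b(1+x)$. It has Gibbs form for
the cost $c-\eps y$, so it is the plan at $\vt+\lambda\zeta(z)$. The readout at
that point is the evaluation of
\[
\mathsf T(\zeta)=\Big(1+\sum_{j\in I}\frac{a_jx_j}{a(I)}\Big)^{-1}
\sum_{j\in I,\,k}\frac{a_jb_k}{a(I)}\,p_{jk}\exp(t_{jk})
\big(g_{jk}+g'_{jk}(c_{jk}-\eps y_{jk})\big).
\]
Since $a_j/a(I)\le2\omega_j$ on $I$, we get
$\|\mathsf T(\zeta)-\mathsf T(\zeta')\|\le C|\zeta-\zeta'|_1$.

\emph{The coefficients.}
Taking each $\zeta_i$ to be the variable $z_i$ gives the series $F$. Adding a
constant $h\in(0,\rho)$ to one entry $\zeta_i$ gives the series of $F$ shifted
by $h$ in that variable. The difference quotient therefore has norm at most
$C\nu_i$. As $h\to0$ its coefficients converge to those of $\partial_iF$, and
Fatou's lemma gives
\[
\sum_{n\ge1}n\rho^{n-1}\sum_{i_2,\dots,i_n}|F_n(i,i_2,\dots,i_n)|
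=\|\partial_iF\|\le C\nu_i .
\]
Take $C_0=\max\{C,1/\rho\}$.
\end{proof}

From now on, $\eta=1/(4C_0)\le1/8$. By symmetry, \eqref{eq:coeff} and the
inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\sum_{i_1,\dots,i_n}|F_n(i_1,\dots,i_n)|\,|z_{i_1}\cdots z_{i_d}|
\le C_0^n\sum_i\nu_i|z_i|^d\qquad(1\le d\le n).
\end{equation}
At the population point, $\psi=F_1[Y/\lambda]$. Since
$|W_{jk}|/\sqrt{r_jr_k}\le(Z_j+Z_k)/2$, we have
\begin{equation}\label{eq:envelope}
|Y/\lambda|_1\le3G,\qquad |\psi|\le3C_0G,\qquad \E|Y_i|\le\lambda_i .
\end{equation}

\subsection{Perturbations of Arbitrary Size}

Put $\chi(t)=\min\{|t|,t^2\}$. Distinguishing which of $|t|,|t'|$ is larger
gives
\begin{equation}\label{eq:chi}
\chi(t+t')\le4t^2+2|t'|.
\end{equation}

\begin{lemma}\label{lem:global}
Let $\vt'=\vt+\lambda z\in\cC_2$, possibly with zero entries. Then
\begin{itemize}
\item[(a)] $|T(\vt')-T(\vt)|\le C|z|_1$;
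\item[(b)] if $\vt\in\cC_1$, then
$|T(\vt')-T(\vt)-F_1[z]|\le C\sum_i\nu_i\chi(z_i)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) As $T$ is bounded, we may assume $|z|_1\le1/4$. For each latent deleted at
$\vt'$, reset $u'_\ell=0$ and put $s'=s$ on its cells. Such a latent has
$z_{[\ell]}\ge1$. In all cases,
\[
|u'_\ell-u_\ell|\le u_\ell z_{[\ell]},\qquad
|s'_{jk}-s_{jk}|\le C(|z_{w_{jk}}|+z_{[j]}+z_{[k]}).
\]
The second bound follows from the formula for $s$ if
$z_{[j]},z_{[k]}\le1/2$, and from $|s|,|s'|\le2$ otherwise. The first bound
gives
\begin{equation}\label{eq:mass}
u'(S)\ge u(S)/2\qquad\text{for }S=A,B,I.
\end{equation}

The readout depends only on $(u,s)$, so we may represent points with $r\equiv1$
and $w=s$. Move $s$ linearly to $s'$, and then $u$ linearly to $u'$. Apply
\eqref{eq:coeff} with $n=1$ at each intermediate point. The first segment
changes $T$ by at most $C_0\sum\omega_j\omega_k|s'_{jk}-s_{jk}|$. Along the
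second, \eqref{eq:mass} shows that $\omega_\ell/u_\ell$ at most doubles, so the
change is at most $2C_0\sum\omega_\ell z_{[\ell]}$. Finally, $T$ is continuous
at the endpoint. Indeed, the densities $p$ stay in $[\delta,1/\delta]$, and any
limit point gives a coupling of Gibbs form with the limiting marginals.

(b) Put $z^\circ_i=z_i\1\{|z_i|\le\eta\}$ and $\vt^\circ=\vt+\lambda z^\circ$.
This point lies in $\cC_2$, and its scales and weights are within absolute
constant factors of those at $\vt$. Part (a) at $\vt^\circ$ and
\eqref{eq:coeff} give
$|T(\vt')-T(\vt^\circ)|+|F_1[z-z^\circ]|\le C|z-z^\circ|_1$. By
\eqref{eq:amgm},
\[
|T(\vt^\circ)-T(\vt)-F_1[z^\circ]|
\le\sum_{n\ge2}C_0^n\eta^{n-2}\sum_i\nu_i(z_i^\circ)^2 .
\]
Both right-hand sides are at most $C\sum_i\nu_i\chi(z_i)$.
\end{proof}

\section{Statistical Inference (Section~\ref{sec:inference})}
\label{app:inference}

In this appendix $\lambda,\nu,F$ refer to the population point. We abbreviate
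$\tau=\tau(K)$ and $\tau_\ell=\E(Z_\ell-K)_+$.

\subsection{Proof of Theorem~\ref{thm:plugin}}

Let $z=(\hat\vt-\vt)/\lambda$. Split $Y_i/\lambda_i$ into its value clipped to
$[-K,K]$ and the remainder, and let $z_i=z_i'+z_i''$ be the corresponding
centered averages. By \eqref{eq:envelope},
\begin{equation}\label{eq:split}
\E(z_i')^2\le K/N,\qquad \E|z_i''|\le2\,\E(|Y_i|/\lambda_i-K)_+ .
\end{equation}
The last expectation is at most $\tau_\ell$ for the coordinates $u_\ell,r_\ell$.
By convexity it is at most $(\tau_j+\tau_k)/2$ for $w_{jk}$. Using
\eqref{eq:chi}, we obtain
\begin{equation}\label{eq:zbounds}
\E\sum_i\nu_i\chi(z_i)\le C(\tau+K/N),\qquad
\E|z|_1\le C(\tau+\sqrt{K/N}).
\end{equation}
Lemma~\ref{lem:global}(b) gives the first claim. For the second, apply the
deterministic Lemma~\ref{lem:global}(a) with $I=A$, $g'=0$ and
$g=\operatorname{sign}(\hat P-P)$. \qed

\subsection{Accuracy of the Pilot}

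A superscript $0$ marks the scales, weights and series at $\vt^0$, restricted
to its surviving latents. Let $\E_0$ be expectation given the first two folds;
functions of a document are evaluated at an independent document. A coordinate
is \emph{live} if its attached latents survive at $\vt^0$. For live $i$, put
\[
y_i=Y'_i/\lambda^0_i,\qquad \mu_i=\E_0y_i-\vt^0_i/\lambda^0_i,\qquad
e_i=\max\{|\mu_i|,\ \mu_{[\ell]}:\ell\text{ attached to }i\}.
\]
Put $e_i=0$ for all other coordinates. The clipping and the Cauchy--Schwarz
inequality give
\begin{equation}\label{eq:y}
|y_i|\le2K,\qquad \E_0|y_i|\le1+e_i,\qquad \E_0y_i^2\le2K(1+e_i).
\end{equation}
Let $\kappa_i$ be the largest of $1$ and the ratios $u^0_\ell/u_\ell$,
$r^0_\ell/r_\ell$ over the latents attached to $i$. A latent is \emph{low} if
$u^0_\ell<u_\ell/2$ or $r^0_\ell<r_\ell/2$. In particular, deleted latents are
low. Let $\low$ be the total $\omega$-weight of the low latents.

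\begin{lemma}\label{lem:pilot}
If $N\ge CKL$ with $C$ large enough, then
\begin{itemize}
\item[(a)] $\E e_i^{2L}\le(CKL/N)^L$ and $\E\kappa_i^4\le C$ for every $i$;
\item[(b)] $\E\low\le4\tau+4\exp(-N/(CK))$;
\item[(c)] $\E_0|(Y-Y')/\lambda|_1\le3\tau+3\low$.
\end{itemize}
\end{lemma}

\begin{proof}
Each fold has at least $N/4$ documents. Let $V$ be $U_\ell$ or $R_\ell$, with
pilot value $v^0$. For $v>0$ put
\[
f(v)=\E\min\{V/v,2K\},\qquad \hat f(v)=\PP^{(1)}\min\{V/v,2K\}.
\]
Both functions are continuous and nonincreasing, and vanish at infinity. Thus
$\hat f(v)\ge1$ exactly when $v\le v^0$. On a live coordinate,
$\mu_i=f(v^0)-1$.

(a) Fix $t>0$. If the event $\{v^0>0,\ f(v^0)>1+t\}$ is nonempty, there is a
deterministic $v$ with $f(v)=1+t$, and the event implies $\hat f(v)<1$. The
event $\{v^0>0,\ f(v^0)<1-t\}$ is contained in the union of
$\{\hat f(v)\ge1\}$ over those $v$ with $f(v)<1-t$. This union is monotone, so
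its probability is the supremum of the individual probabilities. The summands
of $\hat f(v)$ lie in $[0,2K]$ and have variance at most $2Kf(v)$. Bernstein's
inequality therefore bounds both probabilities by
\[
B(t)=\exp\Big(-\frac{Nt^2}{CK(1+t)}\Big).
\]
For a live coordinate $w_{jk}$, put $e'=\max\{\mu_{[j]},\mu_{[k]}\}$, which
depends only on the first fold. Since $\E_0|y_i|\le1+e'$ and clipping is
$1$-Lipschitz,
\[
|\mu_i|\le e'+|\PP^{(2)}y_i-\E_0y_i| .
\]
On $\{e'\le t\}$, Bernstein's inequality given the first fold shows that the
last term exceeds $t$ with probability at most $2B(t)$. After enlarging $C$,
we have $\Pr(e_i>t)\le CB(t)$ for all $i$. Integration gives
$(\E e_i^{2L})^{1/(2L)}\le C(\sqrt{KL/N}+KL/N)$, which proves the first bound.

Next, $f(t\E V)\le1/t$. The multiplicative Chernoff bound gives
$\Pr(v^0\ge t\E V)\le(3/t)^{N/(8K)}$ for $t\ge3$. This bounds
$\E\kappa_i^4$ once $N\ge40K$.

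(b) If $\tau_\ell\le1/4$, then $2\ge f(\E V/2)\ge2-2\tau_\ell\ge3/2$. Hence
$\Pr(v^0<\E V/2)\le\exp(-N/(CK))$. If $\tau_\ell>1/4$, the probability that
$\ell$ is low is trivially at most $4\tau_\ell$. Sum with weights $\omega_\ell$.

(c) Coordinates attached to a low latent have total weight at most $3\low$, and
$\E_0|Y_i-Y_i'|\le\lambda_i$ always holds. If $\ell$ is not low, its clipping
level is at least $K\E V$, so $\E_0(V-V')\le\tau_\ell\E V$. If neither $j$ nor
$k$ is low, write $t=R_j/r_j$ and $t'=R_k/r_k$. Then
\[
\frac{|W_{jk}-W'_{jk}|}{\sqrt{r_jr_k}}
\le\sqrt{tt'}-\sqrt{(t\wedge K)(t'\wedge K)}
\le\frac{(t-K)_++(t'-K)_+}2 .
\]
For $t>K\ge t'$, the last step is $\sqrt K(\sqrt t-\sqrt K)\le(t-K)/2$. For
$t,t'>K$, it is $\sqrt{tt'}\le(t+t')/2$. Summing over the coordinates proves
the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:corrected}}

It suffices to bound the difference between \eqref{eq:estimator} and
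$\theta+\PP^{(3)}\psi$, because the weighted average of the three fold averages
is $\PP_N$. Define
\[
\Delta=\tau+\low+\sum_i\nu_i\kappa_i^2(e_i/\eta)^L .
\]
Lemma~\ref{lem:pilot}, the Cauchy--Schwarz inequality and the bound
$\exp(-t)\le(L/(2t))^{L/2}$ give
\[
\E\Delta\le C\{\tau+(CKL/N)^{L/2}\}.
\]
The event $\{\low>1/4\}$ has probability at most $4\E\Delta$. We condition on
the first two folds, assume $\low\le1/4$, and show that the difference has
conditional $L^1$ norm at most
\begin{equation}\label{eq:goal}
C\big(\Delta+\sqrt K\,\|G\|_2/N\big).
\end{equation}
Implicit constants below depend only on $\eps$.

\emph{Step 1: three kinds of coordinates.}
For $S=A,B,I$, the latents that are not low carry at least half of $u(S)$. The
survivors in $S$ thus have pilot energy at least $u(S)/4$. It follows that
\[
\nu^0_i\le16\kappa_i^2\nu_i,\qquad \lambda_i^0\le\kappa_i\lambda_i .
\]
Call a live coordinate \emph{good} if $e_i\le\eta$. Then $\kappa_i\le2$, because
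$(1-\eta)u^0_\ell\le\E_0U'_\ell\le u_\ell$ and likewise for $r_\ell$. Also
$\E_0y_i^2\le4K$. Call a good coordinate \emph{regular} if no attached latent
is low. Then $\lambda^0_i/\lambda_i\in[1/2,2]$. By the definition of $\Delta$,
\begin{equation}\label{eq:irregular}
\sum_{i\text{ live, not good}}\nu_i\kappa_i^2\le\Delta,\qquad
\sum_{i\text{ not regular}}\nu_i\le3\Delta .
\end{equation}
Consequently $H=\sum_{i\text{ good}}\nu_i^0|y_i|$ satisfies
$\|H\|_2\le C(\|G\|_2+\sqrt K\Delta)$. As $K\le N$, any error of order
$\sqrt K\|H\|_2/N$ is within \eqref{eq:goal}.

\emph{Step 2: restriction to good coordinates.}
The $n$th term of \eqref{eq:estimator} equals
$F^0_n[\mu+\xi^1,\dots,\mu+\xi^n]$. Here the $\xi^d$ are independent centered
averages of $y$ over blocks of size $q\ge N/(8n)$. We take the constant in
$N\ge CKL$ so large that $4K/q\le\eta^2$. By \eqref{eq:y},
\[
\E_0|\mu_i+\xi^d_i|\le e_i+\eta\sqrt{1+e_i}\le3\max\{e_i,\eta\}.
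\]
Consider the tuples $(i_1,\dots,i_n)$ that contain a coordinate which is not
good. Use independence, and bound every factor through the largest $e_i$ in the
tuple. By \eqref{eq:coeff}, these tuples contribute in $L^1$ at most
\[
\sum_{n\le L}nC_0^n\sum_{i:\,e_i>\eta}\nu^0_i(3e_i)^n
\le\sum_{n\ge1}n(3/4)^n\sum_i\nu_i^0(e_i/\eta)^L\le C\Delta .
\]
We may therefore set $\mu_i=y_i=\xi_i^d=0$ off the good coordinates, and do so
from now on. Then $|\mu|_\infty\le\eta$, and \eqref{eq:amgm} gives
\begin{equation}\label{eq:tail}
\sum_{i_1,\dots,i_n}|F^0_n(i_1,\dots,i_n)|\,|\mu_{i_2}\cdots\mu_{i_n}|
\le C4^{-n}\Delta\qquad(n>L).
\end{equation}
Expand each multilinear term according to the number of factors $\xi$.

\emph{Step 3: terms with no factor $\xi$.}
By \eqref{eq:tail}, these terms and $T(\vt^0)$ sum to $F^0(\mu)+O(\Delta)$. Let
$\vt^*$ equal $\vt^0+\lambda^0\mu$ on live coordinates and zero elsewhere. Then
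$\vt^*\in\cC_2$ and $T(\vt^*)=F^0(\mu)$. Put $z^*=(\vt^*-\vt)/\lambda$. On good
coordinates $\vt_i^*=\E_0Y'_i$. On the other live coordinates
$|z_i^*|\le1+\kappa_i$, and on the rest $|z^*_i|\le1$.
Lemma~\ref{lem:pilot}(c) and \eqref{eq:irregular} give
\begin{equation}\label{eq:zstar}
|z^*|_1\le C\Delta .
\end{equation}
Hence $F^0(\mu)=\theta+O(\Delta)$ by Lemma~\ref{lem:global}(a).

\emph{Step 4: terms with at least two factors $\xi$.}
Write the second moment of one such term as a sum over two tuples of
coordinates. By independence, each summand factors over the $n$ slots. With
$\tilde y=y-\E_0y$, use
$|\E_0\xi_i\xi_{i'}|\le q^{-1}\E_0|\tilde y_i\tilde y_{i'}|$ in the first slot
that contains a $\xi$. Use $|\E_0\xi_i\xi_{i'}|\le4K/q$ in the second such
slot. Every other slot contributes at most $\eta^2$. Summing by
\eqref{eq:coeff} over all indices outside the first of these slots bounds the
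second moment by
\[
\frac{4K}{q^2}\,\eta^{2n-4}C_0^{2n}\,
\E_0\Big(\sum_i\nu_i^0|\tilde y_i|\Big)^2
\le C\,\frac{Kn^2}{N^2}\,16^{-n}\|H\|_2^2 .
\]
There are at most $2^n$ such terms of order $n$. Their sum over all orders has
$L^2$ norm at most $C\sqrt K\|H\|_2/N$.

\emph{Step 5: terms with one factor $\xi$.}
At order $n$ these sum to the centered average of $nF^0_n[y,\mu,\dots,\mu]$
over the $nq$ documents used. This function is bounded by $Cn4^{-n}H$. Since
fewer than $n$ documents were left out, averaging over the whole fold instead
changes the result by at most $Cn^{3/2}4^{-n}\|H\|_2/N$ in $L^2$. The sum of
these changes is within \eqref{eq:goal}.

Now add the orders $n>L$, and then drop the $y_i$ with $i$ not regular. By
\eqref{eq:tail} and \eqref{eq:irregular}, this changes the averaged function by
at most $C\sqrt K\Delta$ in $L^2$, and hence its centered average by
$O(\Delta)$. We are left with the centered average of
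\[
\sum_{i\text{ regular}}\partial_iF^0(\mu)\,y_i .
\]
In $\psi=\sum_iF_1(i)Y_i/\lambda_i$, replace $Y$ by $Y'$ and drop the
coordinates that are not regular. By Lemma~\ref{lem:pilot}(c) and
\eqref{eq:irregular}, this changes $\psi$ by $O(\Delta)$ in $L^1$. It remains
to bound the centered average of $\sum_i\nu_i\alpha_iy_i$, where
\[
\alpha_i=\nu_i^{-1}\big(\partial_iF^0(\mu)-F_1(i)\lambda^0_i/\lambda_i\big)
\]
on regular coordinates and $\alpha_i=0$ elsewhere. By \eqref{eq:coeff},
$|\alpha|_\infty\le C$.

\emph{Step 6: comparison of the two gradients.}
Let $t>0$ satisfy $t|\alpha|_\infty\le\eta$. Then
$\vt^*+t\lambda^0\alpha\in\cC_2$, since $(1+2\eta)/(1-2\eta)\le2$. We compute
$T(\vt^*+t\lambda^0\alpha)-T(\vt^*)$ in two ways. The series at $\vt^0$ and
\eqref{eq:amgm} with $d=2$ give
\[
t\sum_i\partial_iF^0(\mu)\alpha_i+O\Big(t^2\sum_i\nu_i\alpha_i^2\Big).
\]
Lemma~\ref{lem:global}(b) at $\vt$, applied to both points and combined with
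\eqref{eq:chi} and \eqref{eq:zstar}, gives
\[
t\sum_iF_1(i)\frac{\lambda_i^0}{\lambda_i}\alpha_i
+O\Big(\Delta+t^2\sum_i\nu_i\alpha_i^2\Big).
\]
Subtracting yields
$t\sum\nu_i\alpha_i^2\le C\Delta+Ct^2\sum\nu_i\alpha_i^2$. A small $t$ depending
only on $\eps$ gives $\sum\nu_i\alpha_i^2\le C\Delta$. Two applications of the
Cauchy--Schwarz inequality now give
\[
\E_0\Big(\sum_i\nu_i\alpha_iy_i\Big)^2
\le\Big\|\sum_i\nu_i\alpha_i^2|y_i|\Big\|_2\,
\Big\|\sum_{i\text{ regular}}\nu_i|y_i|\Big\|_2
\le C\sqrt K\,\Delta\,\|G\|_2 .
\]
The centered average thus has $L^2$ norm at most
$C(\Delta\sqrt K\|G\|_2/N)^{1/2}$, which is within \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

\emph{The linear term.}
Since $2\le\E G\le4$, Assumption~\ref{ass:array}(i) gives
$4\le\E G^2\le(4M+1)\sigma^2$ for some $M$ and all large $N$. Hence $\sigma$ is
bounded away from zero and $\|G\|_2=O(\sigma)$. By
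Assumption~\ref{ass:array}(ii), the bound of Theorem~\ref{thm:corrected} is
$o(\sigma/\sqrt N)$. Since $\sigma/\sqrt N\to0$, we get
\[
\tilde\theta-\theta=\PP_N\psi+o_p(\sigma/\sqrt N).
\]
Theorem~\ref{thm:plugin} gives the same for $\hat\theta$ when
$K=o(\sigma\sqrt N)$.

Because $|\psi|\le CG$ and $\sigma\sqrt N/\sigma^2\to\infty$, each
$\psi_p/\sigma_p$ satisfies Lindeberg's condition. So does
$v^\top\psi/(v^\top\Sigma v)^{1/2}$, which is a combination of these with
bounded coefficients. The Lindeberg--Feller theorem gives the limit with
$\Sigma$ in place of $\hat\Sigma$. Lindeberg's condition and truncation also
give $\PP_N\psi_p\psi_{p'}=\Sigma_{pp'}+o_p(\sigma_p\sigma_{p'})$. It remains
to show, for one readout, that
\begin{equation}\label{eq:psihat}
\PP_N(\hat\psi-\psi)^2=o_p(\sigma^2).
\end{equation}
Let $z=(\hat\vt-\vt)/\lambda$. By \eqref{eq:zbounds}, $|z|_1=o_p(1)$, and we
work on the event $|z|_1\le1/4$. Hats mark quantities computed at $\hat\vt$.

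\emph{Closeness in empirical $L^1$.}
For a subset $S$ of the sample, put $h=\PP_N[\1_SY]$. Then
$|h_i|\le\hat\lambda_i\le\lambda_i(1+\max z_{[\ell]})$, the maximum being over
attached latents. For $t\in(0,1]$, the point $\hat\vt+th$ lies in $\cC_1$ and
has the same survivors as $\hat\vt$. Apply Lemma~\ref{lem:global}(b) at
$\hat\vt$, and also at $\vt$ together with \eqref{eq:chi}. This gives
\[
T(\hat\vt+th)-T(\hat\vt)=t\,\PP_N[\1_S\hat\psi]+O(t^2)
=t\,\PP_N[\1_S\psi]+O(t^2+|z|_1).
\]
Take $S=\{\hat\psi>\psi\}$ and its complement, and optimize over $t$. We obtain
$\PP_N|\hat\psi-\psi|\le C|z|_1^{1/2}=o_p(1)$.

\emph{An envelope for $\hat\psi$.}
By \eqref{eq:envelope} at $\hat\vt$, we have
$|\hat\psi|\le C\sum\hat\omega_\ell\hat Z_\ell$, the sum being over survivors.
By \eqref{eq:mass}, $\hat\omega_\ell\le2\omega_\ell(1+z_{[\ell]})$. Latents
with $z_{[\ell]}\le1/2$ have $\hat Z_\ell\le2Z_\ell$ and contribute at most
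$CG$. Let $G'$ be the contribution of the others. Since
$\PP_N\hat Z_\ell^2\le2N$,
\[
(\PP_NG'^2)^{1/2}\le C\sqrt N\sum_\ell\omega_\ell z_{[\ell]}\1\{z_{[\ell]}>1/2\}.
\]
With the decomposition used in \eqref{eq:split},
$|z_i|\1\{|z_i|>1/2\}\le2|z_i'|\1\{|z'_i|>1/4\}+2|z_i''|$. By Bernstein's
inequality, the right-hand side of the last display therefore has expectation
at most $C\sqrt N\{\tau+\exp(-N/(CK))\}=o(\sigma)$.

Finally, $|\hat\psi-\psi|\le CG+G'$ implies, for every $M$,
\[
\PP_N(\hat\psi-\psi)^2\le CM\sigma^2\,\PP_N|\hat\psi-\psi|
+C\,\PP_N[G^2\1\{G>M\sigma^2\}]+2\,\PP_NG'^2 .
\]
Divide by $\sigma^2$, and let $N\to\infty$ and then $M\to\infty$. This proves
\eqref{eq:psihat}, and Slutsky's theorem completes the proof. \qed

\section{Lower Bounds (Section~\ref{sec:lower})}\label{app:lower}

\subsection{The Plan and Its Influence Function}

Under $\mathcal D_x$ we have $a_\pm=1/2$, $u_{k,\pm}=p_0(1+x_k)/2$ and
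$b_{k,\pm}=u_{k,\pm}/m$. The similarity between $(k,\pm)$ and the source latent
of the same sign is $(1+x_k)^{-1/2}$. For opposite signs it is zero. Let each
column place the share $\pi(x_k)$ of its mass in the row of the same sign, where
\[
\pi(x)=\frac12+\frac12\tanh\frac1{\eps\sqrt{1+x}} .
\]
This table has the required marginals and Gibbs form, so it is the plan. Hence
\begin{equation}\label{eq:additive}
\theta=\frac{p_0}m\sum_{k=1}^m\phi(x_k),\qquad
\phi(x)=\begin{cases}(1+x)\pi(x)&\text{for the fraction},\\
2(1+x)-2\sqrt{1+x}\,\pi(x)&\text{for the cost}.\end{cases}
\end{equation}
The computation is valid for all $x_k\ge0$.

Since $p_0\ge1/3$, we have $Z_\pm\le6$ and $Z_{k,\pm}\le3m/2$, so $\tau(2m)=0$.
The second dictionary has total energy $m$ on every document. It therefore
contributes exactly $1$ to $G$, and $G\le7$. This also gives $\sigma\le C$.

Differentiating \eqref{eq:additive} in the probabilities of the types gives
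\begin{equation}\label{eq:psiexample}
\psi(k)=\phi'(x_k)-\theta,\qquad
\frac{\psi(+)+\psi(-)}2=\frac1m\sum_k\{\phi(x_k)-x_k\phi'(x_k)\}-\theta .
\end{equation}
With $f(x)=\phi(x)/(1+x)$, it follows that
\[
\frac1m\sum_k\psi(k)-\frac{\psi(+)+\psi(-)}2=\frac1m\sum_k(1+x_k)^2f'(x_k).
\]
For both targets $f'$ has no zero on $[1,2]$, so the right side has absolute
value at least $1/C$. The left side has absolute value at most $3\E|\psi|$.
Thus $\sigma\ge1/C$.

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Let $\hat p_k$ be the empirical frequency of type $k$, and let $\hat p_0$ be
the combined frequency of $+$ and $-$. Let $\hat\vt^s$ be the moments obtained
by giving each of these two types frequency $\hat p_0/2$. Write $z,z^s$ for the
relative displacements of $\hat\vt,\hat\vt^s$ from $\vt$. Since
$m\log N=o(N)$, Bernstein's inequality and a union bound give
$|z|_\infty+|z^s|_\infty=o_p(1)$. Also $|z-z^s|_\infty=O_p(N^{-1/2})$. By
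Lemma~\ref{lem:series},
\[
F(z)-F_1[z]=F(z^s)-F_1[z^s]+o_p(N^{-1/2}).
\]
Formula \eqref{eq:additive} applies to $\hat\vt^s$ with
$\hat x_k=m\hat p_k/\hat p_0$, and $\max_k|\hat x_k-1|=o_p(1)$. Expand $\phi$
at $1$. By \eqref{eq:psiexample}, the constant and linear terms sum to
$\theta+F_1[z^s]$. Therefore
\[
\hat\theta-\theta-\PP_N\psi
=\frac{\phi''(1)+o_p(1)}4\cdot\frac1m\sum_k(\hat x_k-1)^2+o_p(N^{-1/2}).
\]

Let $\xi_t=(\1\{X_t=k\}-1/(2m))_{k\le m}$. In $\|\sum_t\xi_t\|^2$, the diagonal
terms sum to $N/2+o_p(N)$. The off-diagonal sum has mean zero and variance
$O(N^2/m)$. Hence $\sum_k(\hat p_k-1/(2m))^2=(1+o_p(1))/(2N)$. Since
$\hat p_0=1/2+O_p(N^{-1/2})$ and $m\to\infty$, we get
$m^{-1}\sum_k(\hat x_k-1)^2=(2+o_p(1))m/N$. The expansion follows with
$\beta=\phi''(1)/2$.

It remains to check that $\beta\ne0$. Put $y=1+x$. For the fraction,
$2\phi=y+yf_1(1/y)$ with $f_1(t)=\tanh(\sqrt t/\eps)$, so
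$2\phi''=f_1''(1/y)/y^3<0$. For the cost, $\phi=2y-\sqrt y-f_2(\sqrt y)$ with
$f_2(t)=t\tanh(1/(\eps t))$. This function is increasing and concave, so
$\phi''>0$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

\emph{Polynomial approximation.}
Let $E_L$ be the uniform distance on $[1,2]$ from $\phi$ to the polynomials of
degree at most $L$, attained at a polynomial $q$. We claim that
\begin{equation}\label{eq:approx}
E_L\ge C_1^{-L}\qquad(L\ge1)
\end{equation}
for some $C_1>1$ depending only on $\eps$. Substitute $x(v)=(\eps v)^{-2}-1$,
and let $V\subset(0,\infty)$ be the interval mapped onto $[1,2]$. On $V$, the
function $\phi(x(v))$ equals
\[
\Psi(v)=\frac{1+\tanh v}{2\eps^2v^2}\qquad\text{or}\qquad
\Psi(v)=\frac2{\eps^2v^2}-\frac{1+\tanh v}{\eps v}.
\]
Each is meromorphic in the plane. Fix $v_0\in V$ and note that
$\Psi(v_0)\ne\Psi(-v_0)$, whereas $q(x(v))$ is even.

Choose a Jordan domain $\Omega$ that contains $V$ and $-v_0$ and whose closure
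contains no pole of $\Psi$. We use two classical facts \cite{Ransford}.
Bernstein's lemma says that a polynomial of degree $L$ bounded by $1$ on an
interval is at most exponentially large in $L$ on any fixed compact set. Thus
$|\Psi-q\circ x|\le C^L$ on $\overline\Omega$. The two-constants theorem says
that an analytic function bounded by $M$ on $\Omega$ and by $E$ on $V$ is at
most $E^\alpha M^{1-\alpha}$ at $-v_0$. Here $\alpha>0$ is the harmonic measure
of $V$ in $\Omega\setminus V$ seen from $-v_0$. Together they give
\[
0<|\Psi(v_0)-\Psi(-v_0)|\le E_L+E_L^\alpha C^L,
\]
which implies \eqref{eq:approx}.

\emph{Two priors.}
We may assume $\gamma<1/2$. Take $L=\lfloor\gamma\log N/(2\log C_1)\rfloor$, so
that $E_L\ge N^{-\gamma/2}$. By the duality between best approximation and
moment matching \cite[Appendix~E]{WY}, there are probability measures
$\Pi_0,\Pi_1$ on $[1,2]$ with the same first $L$ moments and
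$\int\phi\,d\Pi_1-\int\phi\,d\Pi_0=2E_L$. Draw the $x_k$ independently from
$\Pi_d$, where $d\in\{0,1\}$. By \eqref{eq:additive},
\[
\theta=\frac{\int\phi\,d\Pi_d}{1+\int x\,d\Pi_d}+O_p(m^{-1/2}).
\]
The denominators agree, so the two centers differ by at least
$\frac23N^{-\gamma/2}$. This is of larger order than $N^{-\gamma}+m^{-1/2}$.

\emph{The priors cannot be distinguished.}
Suppose we observe independent Poisson counts, with mean $N$ for each of the
types $\pm$ and mean $2Nx_k/m$ for type $k$. With probability tending to one
uniformly in $x$, the total is at least $N$. Given the total, the observed
types in random order are i.i.d.\ from $\mathcal D_x$. Any estimator can
therefore be run on the first $N$ of them.

The Poisson mass function with mean $t$ is
$\sum_{n'\ge0}(-1)^{n'}t^{n+n'}/(n!\,n'!)$ at the point $n$. In the difference
of the two mixtures, all terms with $n+n'\le L$ cancel. Since $t\le4N/m$, the
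total variation distance between the two joint laws of the counts is at most
\[
m\sum_{n>L}\frac{(8N/m)^n}{n!}
\le N\sum_{n>L}\Big(\frac{24\log N}{C_\gamma L}\Big)^n .
\]
As $L$ is asymptotically proportional to $\log N$, this tends to zero for
$C_\gamma$ large. The two error probabilities of any test between the priors
then sum to at least $1-o(1)$. Apply this to the test that selects the center
nearer to $\check\theta$. Under one of the two priors,
$|\check\theta-\theta|>N^{-\gamma}$ with probability at least $1/2-o(1)$. \qed

\end{document}
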